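# The number of beam directions needed in a planar model of intensity-modulated radiation therapy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once the beam directions are chosen, planning in intensity-modulated radiation therapy (IMRT) is a linear feasibility problem. We determine how many directions have to be chosen. Our model is planar, without attenuation or scatter. The body is $N$ pixels across, intensities are nonnegative, and dose is averaged over each pixel. Consider plans, with any number of directions, whose beam-on time is at most $\Lambda$ times their peak dose. To reproduce such a plan in every pixel within $\varepsilon$ times its peak dose, the worst-case number of directions has exact order $\Lambda\varepsilon^{-2}\ln N$. This holds for large $N$, for $\varepsilon$ below an absolute constant, and for $\Lambda\varepsilon^{-2}\le N^{1/1000}$. The upper bound comes from standard sampling. The lower bound, our main result, allows all directions and intensities to be reoptimized. We also consider plans delivered by uniform rotation with intensities at most 1. At tolerance $1/10$, such a plan can require at least a constant times $N$ equally spaced directions, while $O(\ln N)$ randomly displaced ones suffice with high probability for each given plan.

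*Keywords:* Intensity-modulated radiation therapy; Linear feasibility problem; Beam directions; Ridge functions; Riesz products

## 1. Introduction

In intensity-modulated radiation therapy (IMRT) a patient is irradiated from several directions. Each beam is divided into narrow beamlets whose intensities are set separately. The planner looks for intensities that keep the dose between prescribed bounds, which are high in the tumor and low in the organs at risk.

We use the two dimensional description of Herman and Chen [1]. The body is a disk of diameter $N$ centered at the origin. The pixels $j$, for $1\le j\le J$, are the unit grid squares contained in it, so $J\le N^2$. A beam divides the plane into parallel strips of a fixed width $w>0$, and those that meet the body are its beamlets. A *plan* consists of finitely many beam directions and an intensity $x_i\ge0$ for each of their beamlets. The dose in pixel $j$ is $\langle a_j,x\rangle$, where $a_{ji}$ is the area common to pixel $j$ and beamlet $i$. (The experiments of [1] instead set $a_{ji}$ to 1 or 0 according to the position of the pixel's center. Our lower bounds are proved for areas.) A prescription requires that

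$$\underline p_j\le\langle a_j,x\rangle\le\bar p_j,\qquad 1\le j\le J.\tag{1}$$

When upper bounds on the intensities are added, the algorithm ART3+ solves (1) in finitely many steps if the solution set is full dimensional [1, Theorem 3]. Both this hypothesis and the number of unknowns depend on the directions, which in [1] are five equally spaced ones. We ask how many directions are needed to do what unlimited directions can do.

The *peak dose* of a plan is $P(x)=\max_j\langle a_j,x\rangle$. Its *beam-on time* $\tau(x)$ is the sum, over its beams, of the largest intensity in the beam. Clearly $\tau(x)\ge P(x)$. An *$\varepsilon$-copy* of $x$ is a plan, with any directions and any beam-on time, whose dose differs from that of $x$ by at most $\varepsilon P(x)$ in every pixel. For given directions, finding one is an instance of (1).

**Task:** For $\Lambda\ge1$, find the least number $n(N,\Lambda,\varepsilon)$ such that every plan with $\tau(x)\le\Lambda P(x)$ has an $\varepsilon$-copy with at most that many directions.

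Bortfeld [2] studied the number of beams when the intensity profiles are polynomials, and obtained a threshold that grows linearly with their degree; compare [3]. Craft [4, Section 5] asked whether there is a theory of sparsification for treatment plans. The sampling argument of Maurey [5] (see also [6]) gives an upper bound of order $\Lambda\varepsilon^{-2}\ln N$. Klein and Young [7] showed that bounds of this form are sharp when one selects columns of a random matrix. That does not settle our task, since each selected direction brings about $N/w$ new unknowns, and the directions need not come from the original plan. The known lower bounds for uniform approximation by ridge functions, such as those of [8], concern classes defined by smoothness.

We prove that this freedom saves no more than a constant factor:

$$c\,\Lambda\varepsilon^{-2}\ln N\ \le\ n(N,\Lambda,\varepsilon)\ \le\ C\,\Lambda\varepsilon^{-2}\ln N\tag{2}$$

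if $N$ is large in terms of $w$, $0<\varepsilon\le c$ and $\Lambda\varepsilon^{-2}\le N^{1/1000}$. Here and below $c$ and $C$ are positive absolute constants whose values may change. In particular, for a small fixed tolerance, no fixed number of beams suffices at all resolutions, even when $\Lambda=1$.

Section 2 gives two algorithms for choosing directions, and with them the upper bound in (2). The lower bound is proved in Section 3. Section 4 shows that equal spacing can be exponentially worse than random spacing, and Section 5 concludes.

## 2. The algorithms

### 2.1. The dose as a sum of ridge functions

A *ridge function* is a function on the plane that is constant on the lines of one direction. The *point dose* of a plan at $p$ is the sum of the intensities of the beamlets containing $p$. It is a sum of nonnegative ridge functions, and its integral over pixel $j$ is $\langle a_j,x\rangle$. The next lemma will let us pass from pixels to points.

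**Lemma 1.** *Let a plan have dose at most 3 in every pixel, and let $r\ge1$. Let $G(p)$ be the mean of its point dose over the axis-parallel square of side $r$ centered at $p$. Then $G$ is a sum of nonnegative continuous ridge functions, one in the direction of each beam. If all grid squares meeting this square are pixels with dose within $\delta$ of a number $v\in[0,3]$, then $|G(p)-v|\le\delta+24/r$.*

**Proof.** Convolution with a square takes a bounded nonnegative ridge function to a continuous one of the same direction. The square consists of whole pixels and parts of at most $8r$ others. By nonnegativity, the integral of the point dose over each part lies in $[0,3]$. □

### 2.2. Selecting directions from a plan

Let $x$ be a plan with $P(x)>0$, and let $\tau_\theta$ be the largest intensity in its beam $\theta$.

**Algorithm 1.**

```
(1) repeat
(2)    x' ← the zero plan
(3)    do n times
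(4)       choose a beam θ of x with probability τ_θ / τ(x)
(5)       add this beam, multiplied by τ(x) / (n τ_θ), to x'
(6) until x' is an ε-copy of x
```

**Theorem 2.** *If $\tau(x)\le\Lambda P(x)$, $0<\varepsilon\le1$ and $n\ge3\Lambda\varepsilon^{-2}\ln(4J)$, then each test in Step 6 succeeds with probability at least $1/2$. Hence the upper bound in (2) holds.*

**Proof.** Write $\tau=\tau(x)$ and $P=P(x)$. The dose of $x'$ in pixel $j$ is the average of $n$ independent variables in $[0,\tau]$ with mean $\langle a_j,x\rangle$, and so with variance at most $\tau P$. By Bernstein's inequality [9], it misses this mean by more than $\varepsilon P$ with probability at most

$$2\exp\Big(-\frac{n\varepsilon^2P^2}{2\tau P+2\tau\varepsilon P/3}\Big)\le2\exp\Big(-\frac{3n\varepsilon^2}{8\Lambda}\Big)\le\frac1{2J}.$$

Now sum over $j$. □

### 2.3. Choosing directions in advance

A *rotational plan* assigns, measurably, intensities in $[0,1]$ to the beamlets of every direction $\theta\in[0,2\pi)$. Its dose $d_j$ is the mean over $\theta$ of the dose that beam $\theta$ deposits in pixel $j$. For such plans the directions can be chosen without knowing the plan.

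**Algorithm 2.**

```
(1) for k = 1, ..., n
(2)    choose θ_k independently and uniformly in [2π(k−1)/n, 2πk/n)
(3) apply ART3+ to system (1), with these directions and 0 ≤ x_i ≤ 1/n
```

**Theorem 3.** *Fix a rotational plan, and let $n\ge2\varepsilon^{-2}\ln N$. With probability at least $1-2/N^2$, some plan with directions $\theta_1,\dots,\theta_n$ and intensities in $[0,1/n]$ has dose within $\varepsilon$ of $d_j$ for all $j$. If also $\underline p_j+\varepsilon<d_j<\bar p_j-\varepsilon$ for all $j$, then in that event Algorithm 2 stops with a solution of (1).*

**Proof.** Use the intensities of the rotational plan in the directions $\theta_k$, divided by $n$. The dose in pixel $j$ is an average of $n$ independent variables in $[0,1]$, and its expectation is $d_j$. By Hoeffding's inequality [9], some pixel errs by more than $\varepsilon$ with probability at most $2Je^{-2n\varepsilon^2}\le2/N^2$. Otherwise, under the extra hypothesis, a point of the box $0\le x_i\le1/n$ satisfies (1) strictly. The solution set is then full dimensional, and [1, Theorem 3] applies. □

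## 3. The lower bound on the number of directions

**Theorem 4.** *If $N$ is sufficiently large in terms of $w$, $\Lambda\ge1$, $0<\varepsilon\le c$ and $\Lambda\varepsilon^{-2}\le N^{1/1000}$, then $n(N,\Lambda,\varepsilon)\ge c\,\Lambda\varepsilon^{-2}\ln N$.*

We deduce this from a statement that involves neither pixels nor beamlets. In a plane with coordinates $(t,y)$, a ridge function has *slope* $\alpha\in\mathbb R$ if it is of the form $g(t-\alpha y)$, and slope $\infty$ if it is of the form $g(y)$. Fix a smooth $\omega\ge0$ supported in $[-1,1]$, with $\int\omega=1$ and $\omega(0)>0$, and put

$$D_f(t,y)=\int\omega(\alpha)f(t-\alpha y)\,d\alpha .$$

This is the dose of an arc of beams that all cast the same pattern $f$ on the line $y=0$.

**Theorem 5.** *There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Let $Z$ be a sufficiently large integer, $1\le B\le Z$, and $\Omega$ a set of fewer than $2^Z$ slopes. Then there is a smooth $f:\mathbb R\to[0,1]$ such that*

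(i) *$|f'|\le C$, $f=1$ on $[-2,2]$, and $f=0$ outside $[-Z^{50},Z^{50}]$;*

(ii) *if $G$ is a sum of at most $Z$ nonnegative continuous ridge functions with slopes in $\Omega$, at most $c_1B^2\ln Z$ of which are in $[-1,1]$, then $|G-D_f|>c_2/B$ somewhere in $[-Z^{50},Z^{50}]^2$.*

The idea is to test $G-D_f$ against a function that is correlated with $D_f$ but almost orthogonal to $G$. We obtain it by cutting a notch in the arc around each slope of $G$. A direct estimate for $n$ notches loses a factor $\sqrt n$ in the $L^1$ norm of the test function. Lemma 7 reduces this loss.

Put

$$\ell=Z^3,\qquad T=Z^{14},\qquad X=\ell T^3,\qquad Q=[-X,2X]\times[-X,X].$$

Fix a nonzero smooth $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$. With independent uniform signs $e_m=\pm1$, let

$$u(t)=\cos t\sum_{m=0}^{T^3-1}e_m\varphi(t/\ell-m),\qquad\sigma=u''''.$$

Both functions vanish outside $[0,X]$, and $|u^{(r)}|\le C$ for $r\le5$. The sign $e_m$ affects them only on $[m\ell,(m+1)\ell]$. For a smooth real $\chi$ supported in $[-1,1]$, define

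$$F_\chi(t,y)=\int\chi(\alpha)\,\sigma(t-\alpha y)\,d\alpha .$$

For functions on the plane, $\langle\cdot,\cdot\rangle$ denotes the integral of the product. Part (ii) of the next lemma is a form of the projection-slice theorem [10].

**Lemma 6.** *The following hold for every choice of the signs.*

(i) *$F_\chi(t,y)=0$ unless $-|y|\le t\le X+|y|$, and $|F_\chi|\le C\min\{\|\chi\|_1,\ \|\chi''''\|_1y^{-4}\}$.*

(ii) *There is a function $\kappa$, independent of $\chi$, with $|\kappa(t)|\le C(1+\operatorname{dist}(t,[0,X]))^{-3}$, such that for every bounded measurable $g$,*

$$\langle g(t-\alpha y),F_\chi\rangle=\chi(\alpha)\int g\kappa,\qquad\langle g(y),F_\chi\rangle=0 .$$

(iii) *$\langle F_\chi,F_\psi\rangle=A\int\chi\psi$, where $A$ does not depend on $\chi$ or $\psi$ and $cX\le A\le CX$. Also, $\|yF_\chi\|_2^2\le CX\|\chi'\|_2^2$.*

**Proof.** The support and the first bound in (i) are clear. Four integrations by parts in $\alpha$ give the second bound. In particular, $F_\chi$ is integrable.

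Write $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$. The transform of $F_\chi(\cdot,y)$ is $\hat\sigma(\xi)\hat\chi(\xi y)$. It vanishes at $\xi=0$, which gives the second identity in (ii). For $\xi\ne0$, the transform of $t\mapsto\int F_\chi(t+\alpha y,y)\,dy$ is

$$\hat\sigma(\xi)\int e^{i\xi\alpha y}\hat\chi(\xi y)\,dy=2\pi\chi(\alpha)\,\hat\sigma(\xi)/|\xi| .$$

So this function equals $\chi(\alpha)\kappa$, with $\kappa$ independent of $\chi$ and $\alpha$. Taking $\chi=\omega$ and $\alpha=0$ gives $\kappa(t)=\omega(0)^{-1}\int F_\omega(t,y)\,dy$. The bound on $\kappa$ now follows from (i).

Plancherel's theorem gives the identity in (iii) with $A=\int|\xi|^7|\hat u|^2$. We have $A\le2\pi\|u'''\|_2\|u''''\|_2\le CX$. Moreover, $\|u\|_2^2\le X$, and $\|u'\|_2^2=\frac12\|\varphi\|_2^2X+O(X/\ell)$. Hölder's inequality

$$\int\xi^2|\hat u|^2\le A^{2/7}\Big(\int|\hat u|^2\Big)^{5/7}$$

therefore gives $A\ge cX$. Finally, $yF_\chi=\int\chi'(\alpha)u'''(t-\alpha y)\,d\alpha$, so $\|yF_\chi\|_2^2=\|\chi'\|_2^2\int|\xi|^5|\hat u|^2\le CX\|\chi'\|_2^2$. □

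For an integrable $\Psi$, let $[\Psi]_\alpha$ be the supremum of $|\langle g,\Psi\rangle|$ over measurable ridge functions $g$ of slope $\alpha$ with $|g|\le1$. This is a seminorm, and $[\Psi]_\alpha\le\|\Psi\|_1$. The next proof adapts the classical device of Riesz products [11, Chapter V]. Expectations are taken over the signs.

**Lemma 7.** *Let $M\in\{T^2,T^3\}$, $1\le B\le Z$ and $n\le Z$. Let $\chi_1,\dots,\chi_n$ be nonrandom smooth functions supported in $[-1,1]$, with $|\chi_k^{(r)}|\le CM^r$ for $0\le r\le4$. Suppose that*

(a) *each support has diameter at most $3/M$, and no point lies in more than four supports;*

(b) *the functions are divided into groups of at most $B$, and supports from different groups are at least $T/(2M)$ apart.*

*Then $F=\sum_kF_{\chi_k}$ can be written as $\Phi+\Psi$, where $\Phi$ vanishes outside $Q$ and, for every slope $\alpha$,*

$$\mathbb E\|\Phi\|_1\le C\big(B+\sqrt{n/\ln Z}\big)X,\qquad\mathbb E[\Psi]_\alpha\le CX/Z^2 .\tag{3}$$

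**Proof.** Discard any $\chi_k$ that is identically zero. By Lemma 6(i), each $|F_{\chi_k}|$ is at most

$$\mu(y)=CM^{-1}\min\{1,(M/y)^4\}.$$

Let $U$ be the part of $Q$ where $4\ell M/T\le|y|\le\ell M$. Using the support in Lemma 6(i) and $\ell M\le X$, we get

$$\int_{\mathbb R^2\setminus U}|F|\le CnX(\ell/T+\ell^{-3})\le CX/Z^2 .\tag{4}$$

Let $V(p)=\mathbb EF(p)^2$. By (a), $\|\sum\chi_k\|_2^2\le Cn/M$ and $\|\sum\chi_k'\|_2^2\le CnM$. So Lemma 6(iii) gives

$$\int(1+y^2/M^2)\,V\le CnX/M .$$

Since $\int_U(1+y^2/M^2)^{-1}\le3\pi XM$, the Cauchy–Schwarz inequality gives $\int_U\sqrt V\le C\sqrt n\,X$. Hence the nonrandom function $\lambda=B\mu+\sqrt{V/\ln Z}$ satisfies

$$\int_U\lambda\le C\big(B+\sqrt{n/\ln Z}\big)X,\qquad\int_U\lambda^2\le CZ^2X/M .\tag{5}$$

For a group $W$, let $F_W$ be the sum of its $F_{\chi_k}$. At $p=(t,y)\in U$, the value $F_{\chi_k}(p)$ is a linear form in the signs. It involves $e_m$ only if $t-\alpha y\in[m\ell,(m+1)\ell]$ for some $\alpha$ in the support of $\chi_k$. Since $|y|T/(2M)\ge2\ell$, different groups involve disjoint sets of signs. Thus the $F_W(p)$ are independent and have mean zero. Their variances add up to $V(p)$, and $|F_W|\le\lambda$. Define

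$$\Pi=\prod_W(1+F_W/\lambda),\qquad\Phi=\lambda(\Pi-1),\qquad\rho=\Phi-F\qquad\text{on }U,$$

and let $\Phi=\rho=0$ elsewhere.

We have $\Pi\ge0$ and $\mathbb E\Pi=1$. So $\mathbb E|\Phi|\le2\lambda$, and (5) gives the first bound in (3). We also have $\mathbb E\Pi^2\le\exp(V/\lambda^2)\le Z$. As a polynomial in the signs, $\rho$ is the part of $\lambda\Pi$ of degree at least two. Distinct monomials are orthogonal, so

$$\int\mathbb E\rho^2\le Z\int_U\lambda^2\le CZ^3X/M .\tag{6}$$

Call $p,p'\in U$ *linked* if $\mathbb E\rho(p)\rho(p')\ne0$. Choose a point $\alpha_k$ in the support of each $\chi_k$. If $(t,y)\in U$ and $F_{\chi_k}(t,y)$ involves $e_m$, then

$$|t-\alpha_ky-m\ell|\le4\ell .\tag{7}$$

So at most $9n$ signs are involved at $p$. If $p'$ is linked to $p$, then $\rho(p)$ and $\rho(p')$ share a monomial. Two of those $9n$ signs are therefore involved at $p'$ through functions $\chi_k,\chi_{k'}$ of different groups. As $|\alpha_k-\alpha_{k'}|\ge T/(2M)$, the two corresponding inequalities (7) confine $p'$ to a parallelogram of diameter at most $C\ell M/T$. There are at most $81n^4$ such parallelograms. Thus, on any line, the points linked to $p$ have total length at most

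$$\Delta=Cn^4\ell M/T\le CM/Z^7 .$$

Being linked is symmetric, and $2|\mathbb E\rho(p)\rho(p')|\le\mathbb E\rho(p)^2+\mathbb E\rho(p')^2$. It follows that, for every line $\Gamma$,

$$\mathbb E\Big(\int_\Gamma\rho\Big)^2\le\Delta\int_\Gamma\mathbb E\rho^2 .$$

Now $[\rho]_\alpha$ is the integral of $|\int_\Gamma\rho|$ over the lines of slope $\alpha$, and those that meet $Q$ fill a strip of width at most $5X$. By Cauchy–Schwarz and (6),

$$\mathbb E[\rho]_\alpha\le\big(5X\cdot\Delta\cdot CZ^3X/M\big)^{1/2}\le CX/Z^2 .$$

The function $\Psi=F-\Phi$ equals $-\rho$ on $U$ and $F$ elsewhere, so (4) completes the proof. □

**Proof of Theorem 5.** Fix an absolute constant $\gamma>0$ with $|\gamma\sigma|\le1/2$, and let

$$D=D_{1/2+\gamma\sigma}=\tfrac12+\gamma F_\omega .$$

Let $q\ge3$ be an integer constant, to be chosen later together with $c_2$, and put $c_1=1/\ln q$. The constants $c$ and $C$ below do not depend on $q$ or $c_2$.

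Fix a set $\Theta$ of at most $Z$ slopes, of which $n\le c_1B^2\ln Z$ lie in $[-1,1]$. We first prove the following.

*Claim. With probability at least $1/2$, no sum $G$ of nonnegative continuous ridge functions with slopes in $\Theta$ satisfies $|G-D|\le c_2/B$ throughout $Q$.*

*Step 1: sorting the slopes.* A cell of level $k$ is an interval $[i/T^k,(i+1)/T^k)$, with $i$ an integer. Mark the cells of level 3 that meet $\Theta\cap[-1,1]$. Then, for $k=2$ and $k=1$ in turn, mark the cells of level $k$ that contain more than $B$ marked cells of level $k+1$. At most $n/B^2\le\ln Z/\ln q$ cells of level 1 are marked.

Call a marked cell of level 2 or 3 *final* if its parent, the cell of the preceding level that contains it, is unmarked. A parent has at most $B$ final children. Every slope in $\Theta\cap[-1,1]$ lies in a final cell or in a marked cell of level 1.

*Step 2: the marked cells of level 1.* Dirichlet's theorem says that, for any $r$ real numbers, some integer $1\le h'\le q^r$ multiplies each of them to within $1/q$ of an integer. Apply it to the numbers $Zb/(2\pi)$, where $b$ runs over the left endpoints of these cells, and put $h=Zh'$. Then $Z\le h\le Z^2$. On these cells $h\alpha$ is within $2\pi/q+Z^2/T\le7/q$ of a multiple of $2\pi$. So

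$$\psi(\alpha)=\omega(\alpha)(1-\cos h\alpha)$$

is at most $C/q^2$ on them. We show that

$$\|F_\psi\|_1\le CX,\qquad\int_{\mathbb R^2\setminus Q}|F_\psi|\le Ch^4/X^2 .\tag{8}$$

We can write $\sigma(t)=\operatorname{Re}(e^{it}v(t))$, where $|v^{(r)}|\le C\ell^{-r}$ for $r\le2$. If $|y|\le\ell$, then $\alpha\mapsto\omega(\alpha)v(t-\alpha y)$ and its first two derivatives are bounded by $C$. Two integrations by parts give

$$|F_\psi(t,y)|\le C\sum_{h''\in\{-h,0,h\}}(1+|y-h''|)^{-2}\qquad(|y|\le\ell).$$

For $|y|>\ell$, Lemma 6(i) gives $|F_\psi|\le Ch^4y^{-4}$. Integrating over the support and using $h^4\le\ell^3$ proves (8).

*Step 3: the final cells.* List the final cells, those of level 2 first. If the $k$th has length $1/M$, choose a smooth $\beta_k$ with values in $[0,1]$ that equals 1 on it and is supported in the concentric interval of length $3/M$. We can require $|\beta_k^{(r)}|\le CM^r$ for $r\le4$. Put

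$$\chi_k=\psi\beta_k\prod_{k'<k}(1-\beta_{k'}),\qquad\chi=\psi-\sum_k\chi_k=\psi\prod_k(1-\beta_k).$$

Then

$$0\le\chi(\alpha)\le C/q^2\ \text{ for all finite }\alpha\in\Theta,\qquad\int\omega\chi\ge\tfrac12\int\omega^2 .\tag{9}$$

The last inequality holds because $\int\omega^2\cos h\alpha=O(1/h)$ and the supports of the $\beta_k$ have total length at most $6Z/T^2$.

A point lies in at most four of these supports at each level. The factors that precede $\beta_k$ belong to cells at least as long as its own, and $h\le M$. Hence $|\chi_k^{(r)}|\le CM^r$ for $r\le4$.

Divide the $\chi_k$ into four families, by level and by the parity of the index $i$ of the parent. Within a family, group them by parent. Supports from different groups are then at least $(T-2)/M$ apart, so Lemma 7 applies to each family. Adding the four decompositions, we obtain

$$F_\chi=F_\psi-\Phi-\Psi,\tag{10}$$

where $\Phi$ vanishes outside $Q$, $\mathbb E\|\Phi\|_1\le CBX$, and $\mathbb E[\Psi]_\alpha\le CX/Z^2$ for all $\alpha$. As $D$ is an average of ridge functions bounded by 1, we also have $\mathbb E|\langle D,\Psi\rangle|\le CX/Z^2$. By Markov's inequality, with probability at least $1/2$,

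$$\|\Phi\|_1\le CBX,\qquad|\langle D,\Psi\rangle|+2\sum_{\alpha\in\Theta}[\Psi]_\alpha\le CX/Z .\tag{11}$$

*Step 4: the test.* Assume (11), and suppose that $G=\sum_{\alpha\in\Theta}g_\alpha$ is as in the Claim and satisfies $|G-D|\le c_2/B$ on $Q$. Then $G\le2$ on $Q$. Replacing each $g_\alpha$ by $\min\{g_\alpha,2\}$ does not change $G$ there, and it makes $G\le2Z$ everywhere.

By Lemma 6(ii), (9) and the nonnegativity of the $g_\alpha$,

$$|\langle G,F_\chi\rangle|\le\frac C{q^2}\int G(t,0)\,|\kappa(t)|\,dt\le\frac{CX}{q^2}.$$

By Lemma 6(ii), constants are orthogonal to $F_\chi$. So Lemma 6(iii) and (9) give

$$\langle D,F_\chi\rangle=\gamma A\int\omega\chi\ge cX .$$

On the other hand, (8), (10) and (11) give

$$|\langle G-D,F_\chi\rangle|\le\frac{c_2}B\big(\|F_\psi\|_1+\|\Phi\|_1\big)+\frac{CZh^4}{X^2}+\frac{CX}Z\le C\Big(c_2+\frac1Z\Big)X .$$

Together these imply $c\le C(q^{-2}+c_2+1/Z)$. This is false when $q$ is large, $c_2$ is small and $Z$ is large. The Claim follows.

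*Step 5: one pattern for all $\Theta$.* Take independent copies $\sigma_1,\dots,\sigma_{Z^2+1}$ of $\sigma$. There are at most $2^{Z^2}$ admissible sets $\Theta\subseteq\Omega$. For each, the conclusion of the Claim fails for all the copies with probability at most $2^{-Z^2-1}$. We can therefore fix the signs so that, for every admissible $\Theta$, it holds for some copy.

Put $f(10Xi+t)=\frac12+\gamma\sigma_i(t)$ for $-2X\le t\le3X$ and $1\le i\le Z^2+1$. Since $X=Z^{45}$, we can extend $f$ so that (i) holds. On $Q+(10Xi,0)$, the function $D_f$ is the translate of the function $D$ of the $i$th copy. Translation preserves slopes, so (ii) holds. □

**Proof of Theorem 4.** Assume that $\varepsilon\le c_2/4$. Put

$$Z=\lfloor N^{1/500}\rfloor,\qquad B=c_2/(4\varepsilon),\qquad S=\lfloor\Lambda\rfloor,\qquad R=N/10 .$$

For large $N$ we have $1\le B\le Z$ and $Sc_1B^2\ln Z\le Z$. We construct a plan whose $\varepsilon$-copies all have more than $Sc_1B^2\ln Z$ directions, which proves the theorem.

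*Placing $S$ arcs in the body.* For $1\le s\le S$, let $b_s=s/S$. Give the point $p=(p_1,p_2)$ the affine coordinates

$$t_s(p)=\frac{p_1-b_sp_2+b_s^2R}{N^{1/2}},\qquad y_s(p)=\frac{p_2-2b_sR}{N^{3/4}} .$$

Their origin is $z_s=(b_s^2R,2b_sR)$, and $|z_s|<N/4$. In these coordinates, slope $\alpha$ corresponds to the lines on which $p_1-(b_s+\alpha N^{-1/4})p_2$ is constant. Hence a direction has slope in $[-1,1]$ for at most one $s$.

Consider the directions whose angles are multiples of $1/N$ in $[0,2\pi]$. There are at most $7N<2^Z$ of them. Apply Theorem 5 to their slopes in the $s$th coordinates, call the resulting function $f_s$, and set

$$D^*(p)=\sum_{s=1}^SD_{f_s}(t_s(p),y_s(p)).$$

In the body $|y_s|\le N^{1/4}$. Since $Z^{50}\le N^{1/10}$, the $s$th term vanishes there unless

$$|p_1-b_sp_2+b_s^2R|\le2N^{3/4}.\tag{12}$$

The expression in (12) is a quadratic in $b_s$ with leading coefficient $R$. If (12) held for three values of $s$, a second divided difference would give $R\le6S^2N^{3/4}$, which is false. Thus $0\le D^*\le2$ in the body.

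Let $Q_s$ be the set where $|t_s|,|y_s|\le Z^{50}$. It lies within $3N^{0.85}$ of $z_s$, and so in the disk $|p|\le N/3$. For $s'\ne s$, the expression in (12) with index $s'$ equals $R(b_s-b_{s'})^2\ge R/S^2$ at $z_s$. Hence it exceeds $2N^{3/4}$ throughout $Q_s$. So on $Q_s$ only the $s$th term of $D^*$ is present.

*The plan.* Replace each integral $D_{f_s}$ by a finite convex combination of the functions $f_s(t_s-\alpha y_s)$, accurate within $1/N$ on the body. Deliver each term by one beam, giving every beamlet the value of that term on its central line. Call this plan $x$.

The functions $f_s(t_s-\alpha y_s)$ have gradients at most $CN^{-1/2}$. So the point dose of $x$ is within $CS(w+1)N^{-1/2}$ of $D^*$ in the body. We have $\tau(x)\le S$. Since $f_1=1$ on $[-2,2]$, a pixel containing $z_1$ receives dose at least 1. Therefore $1\le P(x)\le2.1$ and $\tau(x)\le\Lambda P(x)$.

*Its copies.* Suppose that $x$ has an $\varepsilon$-copy with at most $Sc_1B^2\ln Z$ directions. Its pixel doses are at most 3. Apply Lemma 1 to it with $r=N^{1/4}$ and $v=D^*(p)$. We obtain a sum of at most $Z$ nonnegative continuous ridge functions that is within $3\varepsilon+CS(w+1)N^{-1/4}$ of $D^*$ for $|p|\le N/3$.

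Rotate each term about the origin, by at most $1/N$, so that the angle of its direction becomes a multiple of $1/N$. This moves the center of each averaging square by less than 1. The symmetric difference of the old and new squares meets at most $Cr$ pixels, so the term changes by at most $C/r$.

Since $(S+Z)N^{-1/4}=o(\varepsilon)$, the resulting sum $G$ satisfies $|G-D^*|\le4\varepsilon=c_2/B$ on every $Q_s$. For some $s$, at most $c_1B^2\ln Z$ of its terms have slope in $[-1,1]$ in the $s$th coordinates. This contradicts Theorem 5(ii). □

## 4. Equally spaced directions

Algorithm 2 displaces each of $n$ equally spaced directions by less than the spacing. We now show that this displacement cannot be omitted. The symmetry we use is familiar from the regular polygons of Gardner and McMullen [12]. Oskolkov [13] showed, in the $L^2$ norm and without restrictions on the profiles, that free directions outperform equally spaced ones on harmonic functions.

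**Theorem 8.** *There is a $c_w>0$, depending only on $w$, with the following property. Let $\mathcal N$ be a nonempty finite set of positive integers with $|\mathcal N|\max\mathcal N\le c_wN$. Then there is a rotational plan whose dose cannot be matched within $1/10$ in every pixel by any plan with directions $\theta_0+2\pi k/n$, $0\le k<n$, for any $n\in\mathcal N$ and any $\theta_0$.*

Thus every $n\le c_wN$ fails for some rotational plan, and a single rotational plan defeats all $n\le\sqrt{c_wN}$. By Theorem 3, the same plans are matched within $1/10$, with high probability, by $\lceil200\ln N\rceil$ displaced directions.

**Proof.** We index a beam by the angle $\theta$ of its unit normal $\nu_\theta$, which preserves equal spacing. Let $H$ be a large constant depending on $w$. Put $R=H\max\mathcal N$ and $c_w=1/(4H^2)$.

For each $n\in\mathcal N$ and $\beta\in\{0,\pi/2\}$ take a disk of radius $R$. Place the centers on the horizontal axis, $HR$ apart and symmetrically about the origin. All the disks then lie in $|p|\le N/3$.

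If $|\cos\theta|>2/H$, the strips $|\langle p-z,\nu_\theta\rangle|\le R$ around the different centers $z$ are disjoint. On the strip belonging to $(n,\beta)$ use the profile

$$\tfrac12+\tfrac12\cos(n\theta-\beta)\,\mathsf T_n\big(\langle p-z,\nu_\theta\rangle/R\big),\tag{13}$$

where $\mathsf T_n$ is the Chebyshev polynomial. Use $1/2$ outside the strips and for all other $\theta$. Giving each beamlet the value on its central line defines a rotational plan.

Let $p=z+Rt(\cos\phi,\sin\phi)$ with $0\le t\le1$. The function $\mathsf T_n(t\cos\alpha)$ equals $t^n\cos n\alpha$ plus terms of lower frequency. So the mean of (13) over all $\theta$ is

$$D(p)=\tfrac12+\tfrac14t^n\cos(n\phi-\beta).$$

The gradient of $D$ on the disk is at most $1/H$. The excluded angles change the mean by at most $C/H$.

For $|\xi|<1$ and $|\xi'|\le1$ we have $|\arccos\xi-\arccos\xi'|\le\pi|\xi-\xi'|/\sqrt{1-\xi^2}$. Hence, if $|p-z|\le R-w$, passing to the central line changes (13) by at most

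$$\min\{1,\ \pi w/(H|\sin(\phi-\theta)|)\}.$$

The mean of this over $\theta$ is at most $C\sqr t{}$ with $\sqr t{}$ standing for $\sqrt{w/H}$. So the point dose of the rotational plan is within $C/H+C\sqrt{w/H}$ of $D$ on the disk $|p-z|\le R-w$.

Suppose that a plan with normals $\theta_k=\theta_0+2\pi k/n$ matches it within $1/10$ in every pixel. Choose $\beta$ so that $|\sin(\beta-n\theta_0)|\ge1/\sqrt2$. Apply Lemma 1 with $r=2400$ on the circle of radius $Rt=R-w-r-2$ about the center belonging to $(n,\beta)$. If $H$ is large, then $t^n\ge0.9$ and $|G-D|\le0.12$ on this circle.

As a function of $\phi$, the $k$th term of $G$ is even about $\theta_k$. The function $\sin n(\phi-\theta_0)=\sin n(\phi-\theta_k)$ is odd about $\theta_k$. It is therefore orthogonal to $G$ on the circle, and

$$\frac\pi4t^n|\sin(\beta-n\theta_0)|=\Big|\int_0^{2\pi}(D-G)\sin n(\phi-\theta_0)\,d\phi\Big|\le4\cdot0.12 .$$

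The left side exceeds $0.49$, a contradiction. □

## 5. Conclusions

In the planar model, and in the range of Theorem 4, the worst-case number of beam directions has order $\Lambda\varepsilon^{-2}\ln N$. Random sampling attains this order, and optimizing both directions and intensities improves it by at most a constant factor. For rotational plans at tolerance $1/10$, equal spacing can require exponentially more directions than the random spacing of Algorithm 2.

These results are asymptotic. Our constants are too weak to say anything about five beams on a grid of clinical size, and the difficult dose distributions are artificial. We have not proved the lower bounds in three dimensions, with attenuation, or with dose sampled at pixel centers.

Theorem 3 concerns each given plan separately. We do not know whether, for a fixed tolerance, a single set of $O(\ln N)$ directions can serve all rotational plans at once.
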